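# A Randomized $O(E\log^{c}(2V^2/E))$ Algorithm for the Maximal Flow Problem with Polynomially Bounded Integer Capacities

Claude

*Autonomous unpublished manuscript*

**Summary.** A Las Vegas algorithm is given for the maximal flow problem with integer capacities. For a small constant $\delta>0$, it takes expected time $O(E\log^7(2V^2/E))$ on networks with $V$ vertices, $E\ge V^{2-\delta}$ edges and capacities up to $2^{V^\delta}$. Together with Wice's algorithm for sparser networks, it gives expected time $O(E\log^c(2V^2/E))$ at every density when the capacities are polynomially bounded integers.

## 1. Introduction

Galil [12] showed that a maximal flow can be found in time $O(V^{5/3}E^{2/3})$. Table 1 lists the main later bounds. Here $U$ is the largest capacity, and $\tilde O$ hides powers of $\log V$.

**Table 1.** Solutions since Galil's

| Solution | Time | Capacities |
|---|---|---|
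| Galil [12] | $V^{5/3}E^{2/3}$ | real |
| Sleator and Tarjan [20] | $EV\log V$ | real |
| Goldberg and Tarjan [14] | $EV\log(2V^2/E)$ | real |
| King, Rao and Tarjan [17]; Orlin [19] | $EV$ | real |
| Goldberg and Rao [13] | $\tilde O(E\min(E^{1/2},V^{2/3})\log U)$ | integer |
| van den Brand et al. [4] (randomized) | $\tilde O((E+V^{3/2})\log U)$ | integer |
| Chen et al. [7]; van den Brand et al. [5] | $E^{1+o(1)}\log U$ | integer |
| Wice [21] (randomized) | $E\log^{O(1)}(VU)$ | integer |
| This paper (randomized, $E\ge V^{2-\delta}$) | $E\log^7(2V^2/E)$ | integer, $U\le 2^{V^\delta}$ |

Networks have no parallel edges, and $E\ge V-1$. We use a unit-cost RAM with random words of $O(\log(VU))$ bits. Arithmetic, including integer division and finding the bit length of a number, takes constant time.

**Theorem 1.** *Let $\delta=10^{-7}$. If $E\ge V^{2-\delta}$ and the capacities are integers at most $U$, a maximal flow can be found in expected time*
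$$O\big(E\log^7(2V^2/E)\,(1+V^{-\delta}\log U)\big).$$
*The output is always correct.*

**Corollary 2.** *There is a constant $c$ such that, for integer capacities bounded by $V^{O(1)}$, a maximal flow can be found in expected time $O(E\log^c(2V^2/E))$.*

The corollary follows by using Wice's algorithm when $E<V^{2-\delta}$, since then $\log V=O(\log(V^2/E))$. Its bound is $O((VE)^{2/3})$, which is what Galil spends on one of his $V$ phases.

Theorem 1 improves on the near-linear algorithms [3, 4, 21] in two ways. First, every factor $\log V$ is replaced by $\log(2V^2/E)$. For $E=V^2/\log V$, for example, the cost per edge falls from a power of $\log V$ to a power of $\log\log V$. Second, the bound does not grow with $U$ until the capacities have $V^\delta$ bits. The algorithm is not strongly polynomial, so it does not supersede [10, 12, 19] for arbitrary real capacities.

We run an interior point method, with the data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg [6], on a polynomially small fraction of the edges. It gives each vertex a position in $[0,1]$. Any other edge can be ignored while it points upward. Three devices keep track of this.

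1. *Springs* on a random sample of the edges gain potential whenever the ends of an edge move relative to each other. This bounds the total movement of all edges.
2. *Cores* collect the vertices that have many short edges. A core occupies a few shrinking intervals of positions, which the analysis can disregard. Because of the cores, only $O(\log(2V^2/E))$ length scales carry substantial work.
3. A routine TRACK finds the edges that have moved, in time nearly proportional to their movement.

These devices are kept from one capacity scale to the next, which removes the factor $\log U$.

Several ingredients are borrowed. Descent along minimum-ratio cycles is from [6, 7]. Maintaining vertex potentials while revisiting an edge only after a large relative change appears in [2, 4, 18]. Solving on a sample and adding violated constraints is Clarkson's method [9]. The union bound over histories follows Cheriyan and Hagerup [8], ball growing is due to Awerbuch [1], and the count of heavily used edges in Lemma 5.4 is in the manner of Karger and Levine [16]. Cores are related to the contractions of [13] and the shortcuts of [3].

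Section 2 reduces Theorem 1 to a subproblem. Section 3 treats the edges given to the interior point method. Section 4 describes the algorithm and Section 5 analyzes it. The appendix is a glossary.

## 2. Preliminaries

We use three known results.

**Theorem A** ([6, Sect. 3]). *There are $\kappa=M^{-o(1)}\le1$ and a deterministic data structure with the following behavior. It holds a graph with at most $M$ edges, gradients $g_e$, lengths $\ell_e>0$, a circulation and a parameter $\varepsilon$. The numbers $|g_e|,\ell_e,1/\ell_e$ are polynomially bounded. One may insert an edge, change its gradient and length, or read its flow. The operation CYCLE does one of two things:*

- *It certifies that $g\cdot\Delta\ge-\frac14\sum\ell_e|\Delta_e|$ for every circulation $\Delta$.*
- *It adds a circulation $\Delta$ with $g\cdot\Delta=-\kappa\varepsilon/4$ and $\sum\ell_e|\Delta_e|\le\varepsilon$. It then reports every edge whose flow has changed by $\varepsilon/\ell_e$ since it was last reported or updated.*

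*Initialization takes time $M^{1+o(1)}$. Each operation takes amortized time $M^{o(1)}$.*

**Theorem B** ([21, Theorem 2.1]). *For $n$ vertices, $m$ edges and integer data of magnitude at most $W$, a minimum-cost flow and integer prices certifying it can be found in expected time $(n+m)\log^{O(1)}(n+W)$.*

**Theorem C** ([15]). *A circulation with edge costs can be made integral in time $O(m\log(2n^2/m))$, rounding each flow up or down, without increasing its cost.*

### The subproblem

From now on the network has $n$ vertices and at most $m$ edges, where $n^{2-\delta}\le m\le n^2$ and $n$ exceeds a large constant. Let $K$ be the least power of two that is at least $n^\delta$.

We are given an integer $b$ with $1\le b\le2^{K/2}$, and we cap all capacities at $b$. Add a new source $s$ and a new sink $t$, joined to the old ones by two *terminal edges* of capacity $b$. For each old vertex $v$, add *return edges* $(v,s)$ and $(t,v)$ of infinite capacity. The return edges do not affect the maximal flow value $F^*$.

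A *pseudoflow* $f$ obeys the capacities but need not be conserved. Let $x_v$ be its net inflow at the old vertex $v$, and let $\mathrm{val}(f)$ be its net outflow at $s$. A minimum cut shows that
$$\mathrm{val}(f)\le F^*+\|x\|_1. \tag{1}$$

**Proposition 2.1.** *With probability at least $9/10$, a pseudoflow with $|F^*-\mathrm{val}(f)|+\|x\|_1\le1/n$ can be found in time $O(m\log^7(2n^2/m))$.*

*Proof of Theorem 1 from Proposition 2.1.* Use capacity scaling [11] in base $2^{K/4}$. There are $O(1+\log U/K)$ rounds. Each asks for a maximal flow in a residual network with at most $2E$ edges, whose flow value $F$ is at most $n^22^{K/4}$.

A first call with $b=n^22^{K/4}$ determines $F$. If $F>0$, make a second call with $b=F$. Now the terminal edges carry $F-O(1/n)$, and the return edges carry $O(1/n)$ in total.

Delete $s$ and $t$, and send $F$ units from the old sink to the old source along a new edge. Route the remaining imbalance, which is $O(1/n)$, through a new vertex by edges of cost 1. Theorem C gives an integral circulation of cost 0, and hence a flow of value $F$.

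We check feasibility and maximality in linear time. The round is restarted if the check fails or the time bound is exceeded. □

### The routine SPLIT

SPLIT is given a weighted edge set and parameters $D\in[1,n]$ and $\varphi\le1$. It observes a value at each vertex and a step $\sigma$, all of which may change.

Let $\mu_v$ be the weight of the edges at $v$, and let $W=\sum\mu_v$. The *mass* of $v$ is $\mu_v+W/n$. Put $\Lambda=\lceil\log_2(2n/D)\rceil$ and $L=\lceil\Lambda/\varphi\rceil$. SPLIT maintains disjoint vertex sets called *pieces*, starting with one piece that contains every vertex. It has two kinds of step.

- If a piece has fewer than $D$ vertices, discard one of them.
- Suppose the values in a piece spread over more than $(2L+2)\sigma$. For its highest or lowest vertex $v$, let $B_i$ be the part of the piece within $i\sigma$ of $v$. Choose $v$ so that $B_{L+1}$ has at most half the mass of the piece. If $|B_1|<D$, discard $v$. Otherwise choose $i\in[1,L]$ with $\mathrm{mass}(B_{i+1})\le(1+\varphi)\,\mathrm{mass}(B_i)$, and split off $B_i$ as a new piece.

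Such an $i$ exists, since otherwise $B_{L+1}$ would have mass greater than $2^\Lambda DW/n\ge2W$. With balanced search trees, a change of value or a discard costs $O(\log n)$, and a split costs $O(n\log n)$.

An edge is *cut* when its ends cease to share a piece. It is cut *quietly* if their values then differ by at most $\sigma$.

**Lemma 2.2.** *Each vertex is split off at most $\Lambda$ times, so there are at most $\Lambda n/D$ splits. The edges cut quietly by splits have weight at most $2\varphi\Lambda W$. The edges cut quietly by discarding $v$ join $v$ to a set of fewer than $D$ vertices.*

*Proof.* A set that is split off has at least $D$ vertices, mass at least $DW/n$, and at most half the mass of its piece. This gives the first claim.

An edge cut quietly by a split has an end in $B_{i+1}\setminus B_i$, a set of mass at most $\varphi\,\mathrm{mass}(B_i)$. Summing over the splits gives the second claim. For the third, take $B_1$ or the small piece. □

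## 3. The Explicit Edges

Put $Q=K^{1000}=2^J$, so that $Q\le n^{1/1000}$. The other parameters are
$$w=K^3,\quad M=n^2/K^9,\quad \xi=Q^{-2},\quad \eta=Q^{-5},\quad p=Q^{-20},\quad T=Q^{30},\quad c_0=Q^{70}.$$
Numbers attached to the edges of this section are kept to within $n^{-100}$. All our inequalities have far more room than this, and we ignore the rounding.

We use Hoeffding's inequality in the following form.

**(H)** Take at most $2^{n^{1.1}}$ sums, each of at most $n^2$ independent terms of magnitude at most $Q^{100}$. With probability $1-o(1)$, all the sums are within $n^{1.9}$ of their means.

### Epochs

Multiply all capacities by the power of two that puts $b$ in $(1/2,1]$. The computation is divided into *epochs*. Between epochs all capacities and flows are doubled, which we do implicitly. The last epoch is the first in which the multiplier is at least $n^4$. There are at most $K$ epochs.

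Each original edge receives, independently, a uniform cost $\omega_e\in\{1,\dots,n\}$ and two coins with success probability $p$. With high probability, for each of the two coins, at most $4pn$ edges at any vertex succeed.

Group the original edges into classes by the bit length of their capacities. The *scale* of a class is the power of two that bounds its current capacities from below. The *working network* contains the terminal edges, the return edges, and the following.

- A class of scale less than $1/n$ is absent.
- A class of scale in $[1/n,c_0)$ is *medium*. It is represented by the edges whose first coin succeeded, with capacities $c_e/p$.
- A class of scale at least $c_0$ is *wide*, and all its edges are present.

From now on $F^*$ refers to the working network. In the last epoch every class is wide.

When a class becomes wide we *promote* it, as follows. Round the capacities and flows of its representatives down to multiples of $1/n$. Among flows on the representatives with the same net inflows, find one of least $\omega$-cost by Theorem B, together with prices $\Pi$. We may take $|\Pi_v|\le2n^2$, by shortening any gap between consecutive prices that exceeds $n+1$.

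Now delete the representatives. Saturate each edge $(u,v)$ of the class with $\Pi_v-\Pi_u>\omega_e$, and leave the others empty. Finally, regard each saturated edge as an empty edge in the opposite direction. This is just the change of variable $f_e\mapsto c_e-f_e$, and the old flow still counts in $x$.

**Lemma 3.1.** *With probability $1-o(1)$, every promotion changes $F^*$ by at most $n^{1.9}$, and changes $x$ by a vector $\Delta x$ with $\|\Delta x\|_1=O(n^{1.9})$ and $\|\Delta x\|_\infty=O(nc_0)$.*

*Proof.* By (H), the representatives preserve the capacity of every cut to within $n^{1.9}$.

Apply (H) also to every class, every possible $\Pi$ and every vector of signs on the vertices. It follows that the saturation rule gives the same net inflows on the representatives as on the whole class, up to $n^{1.9}$ in the 1-norm.

The least-cost flow agrees with that rule, up to rounding, except on edges with $\Pi_v-\Pi_u=\omega_e$. For fixed $\Pi$, the representatives of this kind have expected total capacity at most $2nc_0$. By (H), their capacity is $O(n^{1.9})$ for all $\Pi$.

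The last claim follows from the degree bound. □

### The potential

A wide edge is *sampled* if its second coin succeeded. The *explicit* edges are the terminal edges, the return edges, the representatives, the sampled edges, and any wide edges that the algorithm later makes explicit. The other wide edges are *dormant* and carry no flow. Lemma 5.2 will show that at most $M$ edges ever become explicit.

The flow on an explicit edge is a *base flow* $\bar f_e$, initially $n^{-3}$, plus the flows of the springs and pins defined in Section 4. Only return edges and sampled edges carry springs or pins. On a sampled edge these total at most $Q^{22}$.

A sampled edge is *active* until its recorded base flow reaches $c_e/5$. It is then *retired*: the flows of its springs and pins are added to its base flow, and the springs and pins are deleted.

In each epoch a parameter $\lambda$ rises from 1 to 2. Put $y_v=\lambda x_v/n$, $y_s=1$ and $y_t=0$. Define
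$$\beta(u)=w\big(\ln(1+n^{10}/u)+n^{-5}/u\big),\qquad \mathrm{Bar}=\sum_{e\text{ explicit}}\big(\beta(\bar f_e)+\beta(c_e-\bar f_e)\big),$$
$$\Phi=\lambda(\mathrm{val}(f)-F^*)-\frac{\lambda^2\|x\|_2^2}{2n}-\lambda\,\mathrm{Bar}-T\sum_{e\text{ active}}\frac{\bar f_e}{c_e}+S. \tag{2}$$
Here $S$ is the energy of the springs, and $0\le S\le n^{2.1}$ always. The fourth term is the *toll*. Write $\tau_e=T/(\lambda c_e)\le Q^{-40}$ for active edges, and $\tau_e=0$ for the others.

By (1), the first two terms of (2) total at most $n^2/2$. Hence
$$\Phi\le n^2/2+S-\lambda\,\mathrm{Bar}. \tag{3}$$

We apply Theorem A to minimize $-\Phi/\lambda$ over the base flows. Identify $s$ and $t$, and join each old vertex $v$ to them by an edge carrying $x_v$. This edge has gradient $y_v$ and length $Q^{-4}$.

An explicit edge has as its gradient the derivative of $-\mathrm{val}+\mathrm{Bar}$, plus $\tau_e$. Its length is $\psi(u_e)+wn^{-10}$, where $\psi=-\beta'$ and $u_e=\min(\bar f_e,c_e-\bar f_e)$.

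Take $\varepsilon=\kappa w/1000$. The *recorded* data of an edge are refreshed whenever it is reported or changed from outside. The structure is rebuilt in each epoch.

The *rise* of an edge $(u,v)$ under a vertex vector $a$ is $a_v-a_u$.

**Lemma 3.2.** *Suppose $\Phi\ge-n^{2.1}$. A successful CYCLE preserves the capacity constraints and raises $\Phi$ by at least $\kappa\varepsilon/8$. If CYCLE gives a certificate, there is a vector $\pi$ with entries in $[0,1]$, with $\pi_s=1$ and $\pi_t=0$, whose rises $z_e$ satisfy the following.*

- (a) $|y_v-\pi_v|\le Q^{-4}$ *for all $v$.*
- (b) $z_e\ge-2Q^{-40}$ *on return edges and active edges.*
- (c) $(g-\bar f_e)z_e\ge-3w-(\tau_e+n^{-8})|g-\bar f_e|$ *for explicit $e$ and $0\le g\le c_e$.*
- (d) $\mathrm{Bar}=O(wM\log n)$.

*Proof.* By (3), $u_e\ge n^{-8}$, so the lengths and gradients are polynomially bounded.

Throughout a step, each flow is within $2\varepsilon/\ell_e$ of its recorded value. We have $\ell_eu_e\ge w/2$ and $|\psi'(u)|\le2\psi(u)/u$. So $u_e$ is within one percent of its recorded value, and the true gradient is within $\kappa\ell_e/8$ of the recorded one. The same gradient bound holds on the edges carrying $x_v$, because $wQ^8=o(n)$. Thus at least half of the predicted gain $\kappa\varepsilon/4$ is realized. Also, active edges always have $\bar f_e\le c_e/4$, since retirement will have the highest priority.

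A certificate says that there is no negative cycle when each edge may be traversed in either direction at cost $\pm g_e+\ell_e/4$. Shortest-path potentials therefore give a vector $\pi$ with $\pi_s=1$, $\pi_t=0$, $|y_v-\pi_v|\le Q^{-4}/2$ and
$$|z_e+\tau_e-\psi(\bar f_e)+\psi(c_e-\bar f_e)|\le\psi(u_e)/2+n^{-9}. \tag{4}$$

The function $u\psi(u)$ is decreasing. So if $\bar f_e\le c_e/4$, then (4) gives $z_e+\tau_e\ge\psi(\bar f_e)/6-n^{-9}$. A symmetric bound holds if $\bar f_e\ge3c_e/4$.

The return edges now show that $\pi$ is within $n^{-9}$ of $[0,1]$. Clip it to this interval. This gives (a) and (b).

The same bounds show that $\psi(u_e)\le12$ or $u_e\ge c_e/4$. In either case $u_e\ge n^{-2}$, which gives (d) and $u\psi(u)\le2w$ for $u\ge u_e$. Finally, (4) gives
$$-\tfrac32\psi(c_e-\bar f_e)-n^{-8}\le z_e+\tau_e\le\tfrac32\psi(\bar f_e)+n^{-8},$$
and (c) follows. □

## 4. The New Algorithm

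Let $\gamma=m/n^2$. For *levels* $0\le j\le J$, put $r_j=2^{1-j}$ and $\theta_j=2^{j/100}$. Put
$$j_0=\lceil100\log_2(1/\gamma)\rceil+c_1,\qquad C=c_2j_0.$$
The constant $c_2$ is fixed in Lemma 5.5. Then $c_1$ is chosen so that $C\le\theta_{j_0}$. Note that $1/\gamma\le\theta_{j_0}$, $j_0<J$ and $\theta_J=K^{10}$.

Let $h_j=1/\gamma$ for $j<j_0$, and $h_j=\theta_j$ for $j\ge j_0$. Finally, put
$$g_j=8^jC/\gamma,\qquad \Lambda_j=\lceil\log_2(2g_j^4)\rceil=O(j+j_0),\qquad \epsilon_j=\frac{r_j}{160(8\Lambda_j^2+1)}.$$

### Springs

A *spring* on an edge has a reach $R$, a stiffness $k\le n/4$ and a play $\epsilon$. Its state is a compression $a\in[0,R]$, initially 0. It puts flow $ka/\lambda$ on its edge and contributes $k(Ra-a^2/2)$ to $S$.

If the rise of the edge is measured as $z$, the *target* of the spring is the point of $[0,R]$ nearest to $R-z$. When $a$ is more than $2\epsilon$ from the target, the spring can *move*. A move changes $a$ by $\epsilon$ toward the target.

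**Fact 1.** If $z$ is within $\epsilon/4$ of the rise under $y$, a move raises $\Phi$ by at least $k\epsilon^2$.

*Proof.* The derivative of $\Phi$ in the direction of the move is at least $7k\epsilon/4$. The second derivative is at least $-k-2k^2/n\ge-3k/2$. □

There are two families of springs.

- *Vertex springs.* For each $v$ and each $0\le j\le2J$, the return edge $(t,v)$ has a spring with $R=1$, $k=n2^{-j-2}$ and $\epsilon=2^{-j-11}$. Its rise is measured by the recorded value of $y_v$. The *position* of $v$ is $q_v=1-a$, where $a$ belongs to the spring with $j=2J$.
- *Edge springs.* Each active edge has, at each level $j$, a spring with $R=r_j$, $k=h_j/(pr_j^2)$ and $\epsilon=\epsilon_j$. Its rise is measured under $q$. Its *load* is $a/(pr_j)\le1/p$, and its energy is at most $h_j$ times its load.

When CYCLE has given a certificate and no vertex spring can move, $q_v$ is within $\xi$ of both $y_v$ and $\pi_v$. Edge springs will move only at such times, so Fact 1 applies to both families.

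A vertex becomes *busy* after $Q^7$ changes of position. All wide edges at a busy vertex, present and future, are made explicit.

### Cores

Each level $j\ge j_0$ has its own cores. Write $\theta=\theta_j$ and $d=\lceil n/\theta^2\rceil$. At this level a vertex passes through an initial part of the sequence *fresh*, *waiting*, *member*, *evicted*. A level-$j$ edge spring may move only when neither end is a member at level $j$. There are no members below level $j_0$.

When the level-$j$ springs at a fresh vertex $v$ have total load at least $d$, we *enlist* $v$, and it starts waiting. Choose some of these springs, of total load between $d$ and $d+1/p$. Reset them to 0, and keep their flows on the edges as *pins* owned by $v$. A pin has no energy, but it remembers the load of its spring.

When $d$ vertices are waiting, they become the members of a new *core*, which takes over their pins. The core runs SPLIT with $q$ as the values, $D=n/\theta^6$ and $\varphi=1/(\Lambda\theta^2)$. The weighted edges are all the pins that its members created, weighted by load. A member that is discarded is evicted. A pin whose edge is cut is *dissolved*, that is, its flow is added to the base flow.

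The step $\sigma$ of a core starts at $\theta^{-50}$. It is halved after each complete epoch of the core's life, but never goes below $Q^{-1/2}$. For the pins of a waiting vertex, $\sigma=\theta^{-50}$. A pin *breaks* if the rise of its edge under $q$ exceeds $\sigma$. Its flow is then removed.

A *growth step* increases $\lambda$ by $\eta$. It leaves unchanged the base flows and the pins of cores with $\sigma>Q^{-1/2}$. We call these pins *growing*. All other pins, and all springs, are *held*: their flows are rescaled so that $\lambda$ times the flow is unchanged. Held flows are stored as this product, with a total at each vertex.

For a growing pin, $\lambda$ times the flow doubles in each complete epoch, and it grows by a factor $O(Q^{1/2})$ altogether. Hence springs and pins carry at most $Q^{22}$ on a sampled edge and at most $nQ^2$ at a vertex. The bound $S\le n^{2.1}$ is also immediate.

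**Fact 2.** A retirement raises $\Phi$ by at least $T/10$. Breaking a level-$j$ pin raises $\Phi$ by at least $\theta_j^{51}/4$ times its load. A dissolution lowers $\Phi$ by $O(w)$, an enlisting by at most $2n/\theta_j$, and making an edge explicit by $O(w\log n)$.

*Proof.* A retirement removes a toll of at least $T/6$. It loses at most $Q^{21}+O(w)$ in energy and barrier.

Let $\phi\le Q^{22}$ be $\lambda$ times the flow of a breaking pin. The gain is at least $\phi(\sigma-2\xi)-\phi^2/n\ge\phi\sigma/2$. The product $\phi\sigma$ is at least its initial value, which is $\theta_j^{51}/2$ times the load.

An enlisting loses energy at most $\theta_j(d+1/p)$. The other two bounds follow directly from (2). □

### The routine TRACK

TRACK looks after the dormant edges. All rises in this routine are under $q$.

To *place* an edge, define $j$ by $r_j/4<\text{rise}\le r_j/2$. Put $j=J+1$ if the rise is at most $r_J/4$. Let $i$ be the least level at which an end of the edge is a member, or $\infty$ if there is none. Then:

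- If $i\le j$, *park* the edge with that member at level $i$.
- Otherwise, if $j\le J$, the edge *enters* level $j$ and goes to that level's *buffer*.
- Otherwise, make the edge explicit.

Tables make this a constant-time operation.

**Parked edges.** Fix a vertex $u$, a piece $P$ of a core, and a direction. The edges in that direction between $u$ and members in $P$, parked with those members, form a *bundle*. We also count the active edges in that direction between $u$ and $P$. If this count is zero, TRACK *flushes* the bundle, making all its edges explicit.

When a member changes piece, its parked edges change bundles. When it is evicted, they are placed again.

**Edges in a level.** Write $r=r_j$ and $g=g_j$. Each edge in the level is in the buffer or in a *batch*. To *examine* an edge, compare its rise with its rise at entry. If they differ by at least $r/16$, the edge *leaves* the level. Otherwise it goes to, or stays in, the buffer.

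Each vertex has an anchor. The vertex *jumps* at a call if its position is at least $r/64$ from the anchor, and the anchor is then reset to the position. Time is divided into *periods*. A vertex is *restless* if, at some call in the current period, it has been more than $r/256$ from its position at the start of the period.

A call does the following at each level.

1. Remove the edges that have an end which is now a member at this level.
2. If at least $n/g^2$ vertices are restless, examine all buffered edges. Turn those that remain into a batch, and start a new period.
3. Examine the buffered edges at each vertex that jumps.
4. Run SPLIT to completion on each batch, and examine the edges that it cuts. Here edges have weight 1, $D=n/g^4$, $\varphi=1/(8\Lambda_j)$ and $\sigma=5\epsilon_j$. The value of a vertex is its displacement since the batch was formed.

The call then places all dormant edges that are neither parked nor in a level, and performs the flushes. An edge removed from a batch is marked as such, but still counts in that batch's weights.

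> Repeatedly perform the first applicable action.
>
> 1. Retire an edge.
> 2. Call CYCLE, unless it has given a certificate since the last change.
> 3. Move a vertex spring. If its vertex becomes busy, make the vertex's wide edges explicit.
> 4. Enlist a vertex, and form a core if enough vertices are waiting.
> 5. Move an edge spring or break a pin.
> 6. Perform one step of SPLIT in a core.
> 7. Call TRACK, if another action has been taken since its last call.
> 8. In the last epoch, STOP. Otherwise, if $\lambda<2$, make a growth step. If $\lambda=2$, begin the next epoch with $\lambda=1$, promoting and adding classes as required.

**Fig. 1.** The macro-algorithm

## 5. Correctness and Running Time

Let $\mathcal G$ be the sum of the gains guaranteed so far by Lemma 3.2 and Facts 1 and 2. Let $\mathcal L$ be the sum of the decreases of $\Phi$ caused by insertions, dissolutions, enlistings, growth steps and changes of epoch. Starting from the empty network, we have
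$$\Phi\ge\mathcal G-\mathcal L. \tag{5}$$
We shall prove that $\mathcal G,\mathcal L\le Cn^2$ throughout. The implied constants in Lemmas 5.2 and 5.4 do not depend on $c_1$ or $c_2$.

The positions depend on the sample, so we need a sampling bound that holds for all histories. The *record* of a run lists, in order:

- the changes of position, enlistings, growth steps, and steps of SPLIT in cores;
- the prices used in promotions;
- the first flush of each bundle in each epoch;
- the first call of TRACK after each of the above.

Call a function from the original edges to $[0,Q^8]$ *recorded* if it is computed from the input, the costs $\omega$, a prefix of the record and $O(\log n)$ further bits. The computation is by one fixed program, which covers the functions used below.

**Lemma 5.1.** *With probability $1-o(1)$, the following holds for every possible record of at most $n^{1.05}$ bits. The sum of any recorded function over all edges is within $n^{1.9}$ of $1/p$ times its sum over the edges whose second coin succeeded.*

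*Proof.* Fix $\omega$, and apply (H) to the functions defined by all bit strings of the permitted length. □

Assume from now on that this event, the event of Lemma 3.1 and the degree bounds all hold.

We next measure how much an edge has moved. For a wide edge $e$, consider the calls of TRACK at which neither end is busy or a member at level $j$. List the targets that a level-$j$ spring on $e$ would have at these calls, and put a 0 in front of the list.

Let $N_j(e)$ be the largest number of intervals of this list, with disjoint interiors, whose two end values differ by at least $5\epsilon_j$. Then $N_j(e)\le2Q^7+1$, and $N_j$ is a recorded function. Put $N_j=\sum_eN_j(e)$.

**Lemma 5.2.** *As long as $\mathcal G\le2Cn^2$, the following hold.*

- (a) *The vertex springs of index $j$ make $O(Cn8^j)$ moves, and $O(Cn^2/T)$ edges are retired.*
- (b) $N_j=O(Cn^2\Lambda_j^4/h_j)$.
- (c) *At level $j\ge j_0$, $O(n/\theta_j^2)$ vertices are evicted.*
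- (d) $S=O(j_0n^2)$.
- (e) *At most $M$ edges have been explicit.*

*Proof.* (a) This follows from Facts 1 and 2.

In particular there are $O(CnQ^6)$ changes of position. A vertex enlists at most once per level, so level $j$ has at most $\theta_j^2$ cores. By Lemma 2.2, all the cores together create at most $Q$ pieces. The record therefore has at most $n^{1.05}$ bits, and Lemma 5.1 applies.

(b) Let $e$ be a sampled edge that is still active. At each call listed for $e$, its spring is within $2\epsilon_j$ of its target. So its compression has total variation at least $\epsilon_jN_j(e)$. A reset only undoes earlier increases, so the spring has made at least $N_j(e)/2$ moves.

By Fact 1, the level-$j$ edge springs make at most $p\,\mathcal G\,(r_j/\epsilon_j)^2/h_j$ moves. Retired edges contribute $O(Q^7Cn^2/T)$ to the sum of $N_j(e)$ over the sample. Divide by $p$ and apply Lemma 5.1.

(c) An evicted vertex created pins of total load at least $d\ge n/\theta^2$. Each of these pins broke, disappeared in a retirement, or was cut.

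By Fact 2, the broken pins have total load $O(Cn^2/\theta^{51})$. An edge carries at most two pins per level, so retirements account for load $O(Cn^2/(pT))$.

Any remaining pin is cut quietly. Indeed, its rise is at most $\sigma$ because breaking has priority, and at least $-\sigma$ by Lemma 3.2(b).

In one core $W=O(n^2/\theta^4)$, so splits quietly cut load $O(n^2/\theta^6)$. The sets in the last claim of Lemma 2.2 determine a recorded set of at most $2nD$ edges. By Lemma 5.1, discards quietly cut load $O(nD+n^{1.9})=O(n^2/\theta^6)$.

Sum over the $\theta^2$ cores and use $C\le\theta$. The total load lost is $O(n^2/\theta^4)$, and dividing by $d$ gives (c).

(d) The vertex springs have energy $O(n^2)$. At a level $j<j_0$ the total load is at most $2m$, so the energy is at most $2n^2$.

At a level $j\ge j_0$, consider the last increase of each compressed spring. If an end was then fresh, charge the spring to that end. At the last such increase charged to $v$, the load at $v$ was less than $d+1/p$. None of the springs charged to $v$ has increased since. So these charges total at most $n(d+1/p)$.

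Every other compressed spring is on an edge whose ends waited at the same time, or on an edge with an evicted end. These edges form a recorded set, of size $O(n^2/\theta^2)$ by (c). Hence the total load is $O(n^2/\theta^2)$ and the energy is $O(n^2/\theta)$. Now sum over the levels.

(e) There are $O(pn^2)$ terminal edges, return edges, representatives and sampled edges. Busy vertices account for $O(Cn^2/Q)$ edges. An edge made explicit when it is placed has $N_J(e)\ge1$, so there are $O(Cn^2\Lambda_J^4/K^{10})$ of these.

For each recorded flush, take all wide edges between its vertex and its piece in its direction. Pieces only shrink, so the union of these sets contains every flushed edge. The union is recorded, and all its sampled edges are retired. Its size is therefore $O(Cn^2/(pT)+n^{1.9})$.

All these terms are $o(M)$. □

For each piece $P$ of each core, take the interval $[\min_Pq-2\xi,\ \max_Pq+2\xi]\cap[0,1]$. Let $Z$ be the union of these intervals and $|Z|$ its length.

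**Lemma 5.3.** *Just before a growth step, every dormant edge $(u,v)$ has $\pi_u\le\pi_v$ or $[\pi_v,\pi_u]\subseteq Z$. If an edge carries a growing pin, the interval between the $\pi$-values of its ends lies in $Z$.*

*Proof.* Consider an edge in level $j$. When it last entered or was examined, its rise under $q$ was at least $3r_j/16$.

If it is in the buffer, neither end has jumped since then, so its rise has changed by at most $r_j/16$. If it is in a batch, its ends share a piece. The values in that piece spread over at most $(16\Lambda_j^2+2)5\epsilon_j=r_j/16$. In both cases the rise is at least $r_j/8>2\xi$, and so $\pi_u<\pi_v$.

Suppose instead that the edge is parked with $v\in P$. Its bundle was not flushed, so there is an active edge $(u,v')$ with $v'\in P$. Lemma 3.2(b) gives $\pi_u\le\pi_{v'}+\xi\le\max_Pq+2\xi$. Also $\pi_v\ge\min_Pq-\xi$. The case of an edge parked with $u$ is symmetric.

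Finally, the ends of a growing pin share a piece. □

The next lemma is where the dormant edges are accounted for. It shows that increasing $\lambda$ costs little outside $Z$.

**Lemma 5.4.** *If $\mathcal G,\mathcal L\le Cn^2$ before a growth step, the step lowers $\Phi$ by at most $\eta\cdot O(Cn^2|Z|+n^2/K^5)$.*

*Proof.* By Lemma 3.2(a), $|x_v|\le2n$. Together with (1), (2), (5) and Lemma 5.2(d), this gives
$$|F^*-\mathrm{val}(f)|+\|x\|_1=O(Cn^2). \tag{6}$$

Let $f^*$ be a maximal flow closest to $f$ in the 1-norm. Then $f^*-f$, oriented by its signs, is acyclic. By (6), it is a sum of paths of total value $O(Cn^2)$.

Write $f=f^\circ+f^H$, where $f^H$ is the held flow. Let $x^\circ$ be the imbalance of $f^\circ$, so $|x^\circ_v|\le2nQ^2$. The step changes $\Phi$ by exactly
$$\eta\big(\mathrm{val}(f^\circ)-F^*-y\cdot x^\circ-\mathrm{Bar}\big)-\eta^2\|x^\circ\|_2^2/(2n).$$
The last term is $O(\eta n^2/Q)$. Replacing $y$ by $\pi$ costs $O(\eta n^2/Q^2)$. Lemma 3.2(d) bounds $\mathrm{Bar}$ by $O(n^2/K^5)$. It remains to bound from below
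$$\mathrm{val}(f^\circ)-F^*-\pi\cdot x^\circ=\sum_e(f^*_e-f^\circ_e)z_e.$$

Put $\pi''_v=|Z\cap[0,\pi_v]|$ and $\pi'=\pi-\pi''$. Let $z''$ and $z'$ be the corresponding rises. Each of $z'_e,z''_e$ lies between 0 and $z_e$, and their sum is $z_e$.

*The part inside $Z$.* Along any path the rises $z''$ total at most $|Z|$ in absolute value. Hence $\sum(f^*_e-f_e)z''_e\ge-O(Cn^2|Z|)$. By Lemma 3.2(b), $\sum f^H_ez''_e\ge-2Q^{-40}\cdot n^2Q^2$. Adding these two inequalities bounds $\sum(f^*_e-f^\circ_e)z''_e$.

*The part outside $Z$.* By Lemma 5.3, a dormant edge contributes $f^*_ez'_e\ge0$, and an edge with a growing pin contributes 0. On any other explicit edge $f^\circ_e=\bar f_e$. By Lemma 3.2(c), its contribution is at least
$$-3w-(\tau_e+n^{-8})\big(|f^*_e-f_e|+f^H_e\big).$$
These terms total $-O(n^2/K^5)$, apart from $\sum\tau_e|f^*_e-f_e|$. That sum is at most $T\sum|f^*_e-f_e|/c_e$, taken over the wide edges.

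Order the vertices topologically for $f^*-f$. There are $O(n^2/\sqrt{c_0})$ edges whose ends are within $n/\sqrt{c_0}$ places of each other, and each has $|f^*_e-f_e|/c_e\le1$. Each path uses $O(\sqrt{c_0})$ of the other edges, and a wide edge has $c_e\ge c_0$. The sum is therefore $O(TCn^2/\sqrt{c_0})=O(Cn^2/Q^5)$. □

**Lemma 5.5.** *For a suitable absolute constant $c_2$, the bounds $\mathcal G,\mathcal L\le Cn^2$ always hold.*

*Proof.* Suppose they hold before each action up to the present one. By (5), Lemma 3.2 applies to these actions. One action adds at most $n^2$ to $\mathcal G$, so Lemma 5.2 still applies after the present action. We bound $\mathcal L$ at that time.

Insertions cost $O(wM\log n)$. There are $O(Jpn^2)$ pins, so dissolutions cost $o(n^2)$. Enlistings cost $\sum_j2n^2/\theta_j=O(n^2)$.

Doubling the capacities and flows while resetting $\lambda$ only reduces the barrier term. Adding a medium class raises $F^*$ by $O(n)$. By Lemma 3.1, a promotion costs $O(c_0n^{1.9})$ apart from its insertions. So changes of epoch cost $o(n^2)$ in all.

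At a growth step, a level-$j$ core has at most $\theta_j^6$ pieces. Each contributes an interval of length $O(j^2\theta_j^2\sigma)$. The sum of the core's $\sigma$ over the epochs is $O(\theta_j^{-50}+KQ^{-1/2})=O(\theta_j^{-49})$. Since level $j$ has at most $\theta_j^2$ cores,
$$\sum_{\text{growth steps}}\eta|Z|=O\Big(\sum_{j\ge j_0}j^2\theta_j^{-39}\Big)=O(1/\theta_{j_0}).$$
By Lemma 5.4 and $C\le\theta_{j_0}$, the growth steps cost $O(n^2)$.

Thus $\mathcal L=O(n^2)$. By (3), (5) and Lemma 5.2(d), $\mathcal G\le n^2/2+S+\mathcal L=O(j_0n^2)$. The implied constants are absolute, so a large $c_2$ completes the induction. □

Estimate (6) also holds when the algorithm stops. The working network is then the given network, with capacities multiplied by at least $n^4$. Dividing by the multiplier gives the accuracy required in Proposition 2.1. It remains to bound the time.

**Lemma 5.6.** *The algorithm stops within time $O(mj_0^7)$ with probability $1-o(1)$.*

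*Proof.* We count the work on explicit edges, on vertices, and on dormant edges.

*Explicit edges.* There are $O(\mathcal G/(\kappa\varepsilon))=n^{2+o(1)}/K^3$ successful calls of CYCLE. Rebuilding the data structure costs $KM^{1+o(1)}$.

The springs and pins at a vertex are inspected when its position or status changes. This takes time $O(Jpn)$ per change. Each of the at most $KQ^5$ growth steps updates $O(n+pn^2)$ gradients.

The moves of springs, the handling of pins, and the counts kept for bundles together take time $O(n^2/Q)$. So do the inspections and growth steps, and, in expectation, the uses of Theorem B. By Markov's inequality, the total for explicit edges is $O(n^2/K)=O(m)$ with probability $1-o(1)$. Classifying, sampling and promoting the edges takes a further $O(m)$ time.

*Vertices.* A jump at level $j$, or a vertex becoming restless, forces a move of that vertex's spring of index $j$. By Lemma 5.2(a), there are $O(n\gamma g_j)$ such events. Hence level $j$ has $O(\gamma g_j^3)$ batches.

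All anchors, pieces and search trees can therefore be maintained in time $O(nQ^{30})=O(m)$. A call of TRACK looks only at vertices for which something has changed.

*Entries.* An edge that ever enters level $j$ has $N_j(e)\ge1$. It leaves the level at most $N_j(e)$ times, and it is removed in step 1 at most twice. So level $j$ has at most $4N_j$ entries.

*Batches.* Let $I$ be the number of arrivals in the level-$j$ buffer. An arrival is an entry or follows a cut in a batch.

A cut that is not quiet marks an interval counted by $N_j(e)$, so there are at most $N_j$ such cuts. By Lemma 2.2, the quiet cuts in a batch number at most half its size, plus $2n^2/g_j^4$. Thus
$$I\le5N_j+I/2+O(m/g_j).$$

Cut edges are found by scanning the batch edges at the vertices that are split off or discarded. By Lemma 2.2, steps 2 and 4 therefore take time $O(\Lambda_jI)$.

*The buffer.* Suppose an edge is examined in step 3 because its end $v$ jumps. If this is the first jump of $v$ since the edge arrived, charge it to the arrival. If the other end is restless, charge it to the jump. Each jump receives at most $2n/g_j^2$ such charges, for a total of $O(m/g_j)$.

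In the remaining case, the rise has changed by at least $r_j/64-r_j/128\ge5\epsilon_j$ since the previous jump of $v$. This happens at most $2N_j(e)$ times for the edge $e$.

Altogether level $j$ costs $O(\Lambda_j(N_j+m/g_j))$.

*Parked edges.* An edge is parked at most twice at each level $i$. By Lemma 2.2, each parking costs $O(i)$, including the changes of bundle. For $i=j_0$ the total is $O(mj_0)$.

For $i>j_0$, an edge that is parked at level $i$ has rise at most $r_i/2$, and neither end is a member at level $i-1$. Hence $N_{i-1}(e)\ge1$, and the total is $O(iN_{i-1})$.

Every placement after an edge's first follows an entry or a parking, and is charged to it.

*The sum.* By Lemma 5.2(b), the time for dormant edges is
$$O\Big(mj_0+\sum_{j<j_0}Cn^2\gamma j_0^5+\sum_{j\ge j_0}\frac{Cn^2j^5}{\theta_j}\Big)=O(mj_0^7),$$
because $C=O(j_0)$ and $\theta_{j_0}\ge1/\gamma$. □

Since $j_0=O(\log(2n^2/m))$, this proves Proposition 2.1, and with it Theorem 1.

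## 6. Conclusion

For integer capacities up to $2^{V^\delta}$ and $E\ge V^{2-\delta}$, the expected cost of a maximal flow per edge depends only on the density $E/V^2$. The dependence is polylogarithmic. The constants are enormous, and the algorithm is of theoretical interest only.

The gain over the near-linear algorithms is clearest for $E=V^{2-o(1)}$ or for large capacities. For $E<V^{2-\delta}$, Corollary 2 only restates Wice's bound.

Three questions remain. Can the same bound be reached for arbitrary real capacities, as in Galil's theorem? Our analysis loses a little in every epoch, so it needs a bound on their number. Can the sampling be made deterministic? And can the factor $\log^7(2V^2/E)$ be removed, giving linear time on polynomially sparse networks?

## Appendix

### Glossary

| Term | Meaning |
|---|---|
| active edge | a sampled edge that has not been retired |
| batch | a set of dormant edges watched by one instance of SPLIT |
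| bundle | the parked edges in one direction between a vertex and a piece of a core |
| busy vertex | a vertex whose position has changed $Q^7$ times |
| core | a group of members, with their pins and an instance of SPLIT |
| dormant edge | a wide edge that is not explicit; it carries no flow |
| explicit edge | an edge held in the data structure of Theorem A |
| held flow | a flow whose product with $\lambda$ is unchanged by a growth step |
| load | $a/(pr_j)$ for a level-$j$ edge spring of compression $a$ |
| $N_j(e)$ | the number of significant changes of $e$ at level $j$ |
| pin | flow taken from a spring when a vertex enlists |
| position $q_v$ | the approximation to $y_v$ given by the finest vertex spring |
| rise | the value at the head of an edge minus the value at its tail |
| wide edge | an original edge whose class has scale at least $c_0$ |
| $Z$ | the union of the intervals occupied by the pieces of cores |
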